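Claude

*Autonomous unpublished manuscript*

LETTER

# Overlap Limits of Clustering in Two-Stage Blind Separation of Light-Tailed Sources

In this letter, we determine how much source overlap the clustering stage of the cluster-then-$l^1$ approach can tolerate. We consider $m$ independent, identically distributed, symmetric sources, of which $k=m^{\gamma}$ are active on average. The mixing matrix has the isometry properties of a centered random matrix, and the number of sensors exceeds $k$ by a power of $m$, so the $l^1$ stage would succeed with the true matrix. The results are asymptotic and hold for every set of centers that no single replacement improves, including every global minimizer of the K-means objective.

With $m$ clusters and generalized gaussian amplitudes of exponent $\beta>2$, all columns are estimated consistently if $\gamma<1/(2-2^{1-\beta/2})$. Above this threshold none is, and every center approaches an equal-weight sum of several columns. With uniform amplitudes and a sensor number proportional to $m$, almost all columns are found if $\gamma<1/3$, but only $(m/k)^{3/2+o(1)}$ are found if $1/3<\gamma<1/2$. We extend these thresholds to $N$ clusters, for $N$ polynomially smaller than $m^2/k$, and show that overestimating the source number can destroy recovery. Finally, in the generalized gaussian failure region with $N\ge 2m$, the fraction of single-source data vectors that restores recovery is $m^{1+o(1)}/(N\sqrt k)$.

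## 1 Introduction

Underdetermined blind source separation is often carried out in two stages (Bofill & Zibulevsky, 2001). The mixing matrix is estimated by clustering the normalized observations, and the sources are then estimated by $l^1$ minimization. Li, Cichocki, and Amari (2004) argued that this approach tolerates overlapped sources and an overestimated source number. Their recoverability result (theorem 6) assumes that the cluster centers include a good approximation of every column of the mixing matrix. They supported this assumption by a simulation in which some source vectors have a single nonzero entry.

The second stage is now well understood (Candès, 2008; Donoho & Tanner, 2009). Less is known about the first. Vinnikov and Shalev-Shwartz (2014) connected K-means on whitened data with independent component analysis of sparse components. The closest results for overcomplete matrices are those of Schnass (2014, 2015), whose criteria include K-means as a special case. In that case, she obtains a *local* optimum at or near the mixing matrix when the largest source amplitude exceeds the second largest by a margin. She also shows that an orthonormal basis need not be a local optimum when two sources are active with equal amplitudes. Independent amplitudes have no guaranteed margin, and a local analysis does not locate the global optimum.

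Other algorithms learn the matrix by grouping observations that share a source (Agarwal, Anandkumar, & Netrapalli, 2013; Arora, Ge, & Moitra, 2014), but they do not minimize a distance to centers. Learned directions that combine several true ones are also discussed for sparse autoencoders (Peng, Kleinberg, & Garg, 2026). To our knowledge, the following questions have not been answered:

1. How many sources may be active together before the optimal centers cease to estimate the mixing matrix?
2. What are the centers beyond this limit?
3. Is it harmless to use too many clusters?
4. How many single-source vectors are needed to repair a failure?

We study these questions for the model

$$x=As,\qquad A=[a_1,\dots,a_m]\in R^{n\times m},\quad \|a_i\|=1,\quad n\le m. \tag{1.1}$$

The entries of $s$ are independent. Each is *active* with probability $p=k/m$, in which case it is a copy of a symmetric variable $\xi$ with no atom at zero. Otherwise it is zero. We write $N$ for the number of centers, $L=\ln m$, and $A_I$ for the submatrix with column set $I$.

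**Assumption 1:** As $m\to\infty$, we have $k=m^{\gamma+o(1)}$, $n=m^{\kappa+o(1)}$, and $m\le N=m^{\nu+o(1)}$, where $0<\gamma<\kappa\le1$ and $1\le\nu<2-\gamma$. We put $q=1-\gamma$, so that $p=m^{-q+o(1)}$.

**Assumption 2:** For a constant $C_0$, we have $\|A\|^2\le C_0m/n$, and $\|A_I^TA_I-\mathrm{Id}\|\le C_0\sqrt{|I|L/n}$ whenever $|I|\le n/L$.

**Assumption 3:** One of the following holds:

- $(G_\beta)$ The density of $\xi$ is proportional to $\exp(-|v|^\beta)$, where $\beta\ge2$.
- $(U_\alpha)$ The ratio $m/n$ is bounded, $|\xi|\le1$, and $P(|\xi|\ge1-y)\asymp y^\alpha$ for $0<y\le1$, where $\alpha\ge1$. The uniform law on $[-1,1]$ has $\alpha=1$.

Assumption 2 holds with probability tending to one if $A$ is obtained by normalizing the columns of a matrix with i.i.d. centered subgaussian entries. Indeed, for unit variance, the singular values of an $n\times j$ block lie within $C\sqrt j+t$ of $\sqrt n$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, theorem 5.39). Take $t=C'\sqrt{jL}$ and a union bound for the submatrices, and $t=\sqrt m$ for the whole matrix.

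The assumptions also make the restricted isometry constant of order $4k$ tend to zero. A constant below $\sqrt2-1$ guarantees $l^1$ recovery of every $2k$-sparse vector (Candès, 2008). Hence every failure found below belongs to the clustering stage.

Section 2 develops the tools, and section 3 states the thresholds. Section 4 gives examples, and section 5 lists what remains open. The longer proofs are in the appendixes.

## 2 Cluster Centers of Overlapped Mixtures

**2.1 Stable Sets of Centers.** A column is determined only up to sign, so for a unit vector $b$ we use the distance $d(x,b)=\min_\pm\|x/\|x\|\pm b\|$, with $d(0,b)=0$. For a list $B$ of unit vectors, define

$$J(B)=E\min_{b\in B}d(x,b)^\omega,\qquad \omega\in\{1,2\}. \tag{2.1}$$

For $\omega=1$, this is the population form of objective 2.28 of Li et al. (2004), with opposite directions identified. For $\omega=2$, it is the spherical K-means objective. All results hold for both.

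**Definition 1.** *A list $B$ of $N$ centers is stable if no replacement of one center by another unit vector lowers $J$ by more than $m^{-5}$.*

This is the single-swap optimality used in local search (Arya et al., 2004). Every global minimizer is stable.

**Remark 1.** Suppose that $J$ is replaced by its average over $K\ge m^{14}$ independent observations. The loss is bounded and 3-Lipschitz in the centers, and the lists have an $m^{-6}$-net of size at most $\exp(m^3)$. By Hoeffding's inequality, the average is uniformly within $m^{-5}/2$ of $J$ with probability tending to one. Every list that is optimal for the sample under single replacements is then stable. We have not tried to reduce $K$.

**2.2 Responses of a Center.** Throughout, $m$ is large, and $c,C$ denote positive constants. A quantity is *negligible* if it is $O(m^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Our bounds are uniform over deterministic unit vectors, so polynomially many such events may be intersected. Since $E\|x\|^2$ is polynomially bounded, their complements contribute negligibly to the expectations below.

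We call $|\langle b,x\rangle|$ the *response* of $b$. For a parameter $0<\eta<(\kappa-\gamma)/2$, put

$$\zeta=m^{-\eta}L^3,\qquad H(b)=\{i:|\langle b,a_i\rangle|>m^{-\eta}\},\qquad h_b(s)=\sum_{i\in H(b)}\langle b,a_i\rangle s_i .$$

An active index in $H(b)$ is a *hit* of $b$. The coherence $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$ is at most $m^{-\kappa/2+o(1)}$, so $H(a_i)=\{i\}$.

**Lemma 1.** *Let $b$ be a unit vector.*

1. *We have $|H(b)|\le2m^{2\eta}$, and the probability of at least $j$ hits is at most $(2pm^{2\eta})^j$.*
2. *W.o.p., $|\langle b,As\rangle-h_b(s)|\le\zeta$. The same holds for any vector with independent symmetric entries whose laws, away from zero, are at most the law of $s_1$.*
3. *W.o.p., $|\langle b,x\rangle|\le2L^2$ and $\|x\|\asymp\sqrt k$.*

**Proof.** A subset $I\subset H(b)$ of size $\lceil2m^{2\eta}\rceil$ would give $\|A_I^Tb\|^2>2$, contrary to assumption 2. A union bound completes part 1.

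W.o.p. all $|s_i|\le L$. After symmetric truncation at $L$, the terms outside $H(b)$ are centered and bounded by $m^{-\eta}L$. Their total variance is at most $Cp\|A\|^2\le Ck/n\le m^{-2\eta}$. Bernstein's inequality gives part 2.

W.o.p. there are at most $L$ hits, which bounds the response. Also, w.o.p. $s$ has at most $2k$ nonzero entries and $\|s\|^2\asymp k$. Assumption 2 then gives $\|x\|\asymp\sqrt k$. ∎

Put $R=\lceil20/q\rceil$. When $\eta\le q/4$, the probability of more than $R$ hits is at most $m^{-10}$.

**2.3 Insertion and Removal of Centers.** All lists below have at most $m^2$ members. Let $M_B(s)=\max_{b\in B}|\langle b,As\rangle|$. Define the *gain* of a new unit vector $g$ and the *value* of a center $b\in B$ by

$$G(g|B)=E(M_{B+g}-M_B),\qquad V(b|B)=E(M_B-M_{B-b}).$$

Only outcomes on which $b$ alone has the largest response contribute to its value. Therefore

$$\sum_{b\in B}V(b|B)\le EM_B\le3L^2. \tag{2.2}$$

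For the same reason, if $M_B\ge\tau$ w.o.p., then up to a negligible term,

$$V(b|B)\le2L^2P(|\langle b,x\rangle|\ge\tau). \tag{2.3}$$

Note also that $V(b|B+g)\le V(b|B)$ for $b\in B$.

**Lemma 2.** *If $B$ is stable, then for every unit vector $g$ and every $b\in B+g$,*

$$G(g|B)\le C\,V(b|B+g)+m^{-4}. \tag{2.4}$$

*Consequently,*

$$\sup_g G(g|B)\le m^{-\nu+o(1)}. \tag{2.5}$$

**Proof.** The loss in equation 2.1 is $(2-2t)^{\omega/2}$ with $t=M_B/\|x\|$. Its derivative lies in $[-2,-1/2]$ for $0\le t\le1/2$. By lemma 1, for any list $B$ and up to negligible terms,

$$ck^{-1/2}G(g|B)\le J(B)-J(B+g)\le Ck^{-1/2}G(g|B). \tag{2.6}$$

Stability says that $J(B)-J(B+g)\le J(B+g-b)-J(B+g)+m^{-5}$, which gives equation 2.4. Taking the center of least value and using equation 2.2 gives equation 2.5. ∎

The next lemma shows that sums of columns compete with the columns themselves. Write $f(v)=P(|s_1|\ge v)$.

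**Lemma 3.** *Fix $r\ge1$ and $\delta>0$. Suppose that $v>0$, $mf(v)\ge m^\delta$, and $0\le\tau<\sqrt r\,v-2\zeta$. For every list $B$, up to a negligible term,*

$$\sup_gG(g|B)\ge c_r\,f(v)^r\,(\sqrt r\,v-2\zeta-\tau)\,P(M_B\le\tau).$$

**Proof.** Choose an $r$-set $I$ and signs $\epsilon\in\{\pm1\}^I$ uniformly at random, and put $g=A_I\epsilon/\|A_I\epsilon\|$. Then $\langle g,a_i\rangle$ is $\epsilon_i/\sqrt r+O(\mu)$ on $I$ and $O(\mu)$ elsewhere, so $H(g)=I$.

W.o.p. at least $mf(v)/2$ entries of $s$ have magnitude at least $v$. Given such an $s$, with probability at least $c_rf(v)^r$ we have $\epsilon_is_i\ge v$ for all $i\in I$. Outside a negligible event, this implies $\langle g,x\rangle\ge\sqrt r\,v-2\zeta$. Averaging the gain over $g$ proves the lemma. ∎

To apply equation 2.3, we need a lower bound on $M_B$ that fails with negligible probability, although the centers are unknown.

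**Lemma 4.** *Fix $\delta>0$. Let $z$ have i.i.d. symmetric entries whose law, away from zero, is at most $m^{-\delta}$ times that of $s_1$. If $P(M_B(z)\ge\tau)\ge1/4$, then $M_B(s)\ge\tau-2\zeta$ w.o.p.*

Appendix A proves this by a form of the sprinkling argument used for random graphs.

## 3 Estimation of the Mixing Matrix

Assumptions 1 to 3 are in force throughout this section.

**3.1 Generalized Gaussian Sources.** Define

$$T_r=r^{\beta/2-1}(\nu-rq)\quad(r=1,2,\dots),\qquad \theta_\beta=\frac{2^{\beta/2}-2}{2^{\beta/2+1}-2}.$$

The inequality $T_1>T_2$ is equivalent to $q>\theta_\beta\nu$.

**Theorem 1.** *Assume $(G_\beta)$, and let $B$ be stable.*

1. *Suppose that $q>\theta_\beta\nu$. For every $\varepsilon>0$ there is a $\delta>0$ such that all but at most $(N-m)pm^{\varepsilon}$ columns lie within distance $m^{-\delta}$ of a center. For small $\varepsilon$ the exceptions are a vanishing fraction of the columns, and for $N=m$ there are none.*
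2. *Suppose that $q<\theta_\beta\nu$. Then every center is within $o(1)$ of a vector*
$$(\pm a_{i_1}\pm\dots\pm a_{i_r})/\sqrt r \tag{3.1}$$
*with distinct indices, where $r\ge2$ maximizes $T_r$. In particular, every center makes an angle of at least $45^\circ-o(1)$ with every column.*

Appendix B contains the proof.

**3.2 Bounded Sources.** Bounded amplitudes lead to an earlier failure. Put

$$\rho=\frac{2\alpha+1}{\alpha+1}\,q .$$

Then $\rho>1$ if and only if $\gamma<\alpha/(2\alpha+1)$.

**Theorem 2.** *Assume $(U_\alpha)$, and let $B$ be stable.*

1. *If $\nu<2q$ and $\rho>1$, then for some $\delta>0$, all but at most $m^{1-\delta}$ columns lie within distance $2k^{-1/(2\alpha)}$ of a center.*
2. *If $\nu<2q$ and $\rho<1$, then for every sufficiently small fixed $\varepsilon>0$, the number of columns within distance $\varepsilon$ of a center is $m^{\rho+o(1)}$.*
3. *If $\nu>2q$ and $\nu/q$ is not an integer, then no column is within distance $1/5$ of a center.*

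Appendix C contains the proof.

**Remark 2.** The exponent $\rho$ has a simple explanation. If $F$ columns are centers, their largest responses are spaced about $(Fp)^{-1/\alpha}$ apart, so each has value about $(Fp)^{-1/\alpha}/F$. A sum of two columns wins with probability only about $p^2$, but it wins by a constant. These quantities balance at $F=m^\rho$.

**3.3 Data with Single-Source Vectors.** Now suppose that a fraction $\pi\le1/2$ of the observations contain one source only, with a uniformly chosen index. The objective becomes

$$J_\pi(B)=(1-\pi)J(B)+\frac\pi m\sum_{i=1}^m\min_{b\in B}d(a_i,b)^\omega .$$

**Theorem 3.** *Let $N\ge2m$, and let $B$ be stable for $J_\pi$. Put $\pi_*=m/(N\sqrt k)$, and fix $\delta>0$.*

1. *If $\pi\ge m^\delta\pi_*$, then every column is within distance $m^{-\delta/3}$ of a center.*
2. *If $\pi\le m^{-\delta}\pi_*$ and $(G_\beta)$ holds with $q<\theta_\beta\nu$, then all but at most $2m^{1-\delta/2}$ centers satisfy the conclusion of theorem 1, part 2. Thus almost all columns are missed.*

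Appendix D contains the proof.

## 4 Examples

The following are consequences of the theorems for $n$ proportional to $m$.

**4.1 Example 1.** For $N=m$, the critical overlap depends on the amplitude law as follows.

| Amplitude density | Critical $k$ |
|---|---|
| Uniform on $[-1,1]$ | $m^{1/3}$ |
| Triangular on $[-1,1]$ | $m^{2/5}$ |
| Proportional to $e^{-v^6}$ | $m^{4/7}$ |
| Proportional to $e^{-v^4}$ | $m^{2/3}$ |

For gaussian amplitudes, all columns are found for every $\gamma<1$.

**4.2 Example 2.** Take $\beta=4$ and $N=m$, so that $T_r=r(1-rq)$. The centers approach single columns for $\gamma<2/3$, sums of two for $2/3<\gamma<4/5$, sums of three for $4/5<\gamma<6/7$, and so on.

**4.3 Example 3.** Take uniform amplitudes and $k=m^{0.3}$. Almost every column is found with $m$ centers, and also with $m^{1.3}$ centers. With $m^{1.5}$ centers, no column is found.

## 5 Concluding Remarks

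For the lighter-than-gaussian sources considered here, and with a sensor number proportional to $m$, clustering fails at a polynomially smaller overlap than $l^1$ minimization does. Beyond the thresholds, the hypothesis of theorem 6 of Li et al. (2004) is false for the optimal centers, even with unlimited data. On the other hand, theorem 3 confirms their expectation that single-source vectors suffice, and it shows that a vanishing fraction is enough.

The results concern the clustering criterion. They do not say which fixed point a particular K-means iteration reaches, and they do not exclude recovering $A$ by further processing of the centers. The boundary cases, the integer ratios omitted in theorem 2, and the range $\nu\ge2-\gamma$ remain open. So does the case of nonnegative sources and mixing matrices, which some simulations of Li et al. use.

## Appendix A: Proof of Lemma 4

Put $Q=\lfloor m^\delta\rfloor$. Assign each index independently and uniformly to one of $Q$ blocks, and let $s^l$ be $s$ restricted to block $l$.

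Away from zero, the law of an entry of $s^l$ is $Q^{-1}$ times that of $s_1$, so it dominates that of $z_1$. By retaining each entry with a probability depending on its magnitude, we can write $s^l=z+z'$, where $(z,z')$ and $(z,-z')$ have the same law. Since $M_B$ is a seminorm, one of $M_B(z\pm z')$ is at least $M_B(z)$. Hence $P(M_B(s^l)\ge\tau)\ge1/8$.

We may therefore fix a partition with $\sum_lP(M_B(s^l)\ge\tau)\ge Q/8$. The blocks are now independent. By Chernoff's bound and lemma 1, the following hold w.o.p.:

- At least $Q/16$ blocks $l$ have a center $b_l$ with $|h_{b_l}(s^l)|\ge\tau-\zeta$.
- Every center has at most $L$ hits.

Condition on such an $s$. Among these blocks, draw an arc from $l$ to $l'\ne l$ if $b_l$ has a hit in block $l'$. Out-degrees are at most $L$, so there is a set $W$ of at least $Q/(16(2L+1))$ blocks with no arcs between them.

Let $s'=\sum_l\epsilon_ls^l$ with independent random signs, and condition also on the signs outside $W$. For $l\in W$, the number $h_{b_l}(s')$ is a constant plus $\epsilon_lh_{b_l}(s^l)$. Its magnitude is at least $\tau-\zeta$ with probability at least $1/2$, independently over $l\in W$. Thus w.o.p. this occurs for some $l$.

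Unconditionally, $s'$ has the law of $s$. Part 2 of lemma 1, applied to all centers, completes the proof. ∎

## Appendix B: Proof of Theorem 1

Put $\tau_t=(tL)^{1/\beta}$ and $\lambda_r=r^{\beta/2-1}$, and take $\eta\le q/4$. For fixed $t>0$, we have $f(\tau_t)=m^{-q-t+o(1)}$. We begin with two estimates.

*Upper tail.* For $r$ independent amplitudes, $\sum|\xi_i|^\beta$ has a gamma law, so it exceeds $y$ with probability $e^{-y(1+o(1))}$. With $\beta'=\beta/(\beta-1)$, Hölder's inequality gives, for $u\in R^r$,

$$\Big|\sum u_i\xi_i\Big|^\beta\le\|u\|_{\beta'}^\beta\sum|\xi_i|^\beta,\qquad \|u\|_{\beta'}^\beta\le\lambda_r\|u\|_2^\beta. \tag{B.1}$$

Apply this to $u=A_I^Tb$, for which $\|u\|_2\le1+o(1)$, and sum over the possible hit sets $I$. For every unit $b$ and $1\le r\le R$,

$$P(\text{exactly }r\text{ hits},\ |\langle b,x\rangle|\ge\tau_t)\le m^{-\nu-(t-T_r)/\lambda_r+2r\eta+o(1)}. \tag{B.2}$$

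The corresponding probability with no hit is negligible.

*Lower tail.* For fixed $0<t'<t$,

$$P(M_B\ge\tau_t)\to1\quad\text{implies}\quad M_B\ge\tau_{t'}\ \text{w.o.p.} \tag{B.3}$$

To see this, fix a small $\varepsilon>0$ and put $z_i=(1-\varepsilon)s_i1\{|s_i|\ge\varepsilon\tau_t\}$. Away from zero, the density of $z_i$ divided by that of $s_i$ is at most

$$(1-\varepsilon)^{-1}\exp\{-(1-(1-\varepsilon)^\beta)\varepsilon^\beta tL\},$$

which is polynomially small. With probability tending to one, no center has more than $R$ hits and $M_B(z)\ge(1-\varepsilon)(1-R\varepsilon)\tau_t-2\zeta$. For small $\varepsilon$, lemma 4 gives equation B.3.

**Proof of part 1.** The sequence $T_r$ is log concave where it is positive. Hence $T_1>T_2$ implies $T_1>\max_{r\ge2}T_r$. Fix a positive $t_1$ strictly between these two numbers. By equation B.2, for sufficiently small $\eta$ and every unit $b$,

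$$P(\text{at least two hits},\ |\langle b,x\rangle|\ge\tau_{t_1})\le m^{-\nu-\eta}. \tag{B.4}$$

We also require $5\eta<\min(q,\varepsilon)$. Choose $\delta$ much smaller than $\eta$ and $T_1-t_1$, and put $t=\max(t_1,\gamma+\delta)$. With probability tending to one, $\max_j|s_j|\le\tau_{\gamma+\delta}$. Together with equation B.4, this gives

$$P(M_B\le\tau_t+\zeta)\to1. \tag{B.5}$$

Let $S$ index the columns farther than $m^{-\delta}$ from every center. Suppose, for a contradiction, that $|S|>(N-m)pm^{5\eta}$.

*Step 1. Some missing column has a large gain.* For each $j\notin S$, designate a center within $m^{-\delta}$ of $a_j$. These centers are distinct. Call the other $N-m+|S|$ centers free.

By averaging, some $i\in S$ belongs to $H(b)$ for at most

$$2m^{2\eta}\big(1+(N-m)/|S|\big)\le4p^{-1}m^{-3\eta}$$

free centers $b$. Call them the rivals of $i$. The union of their sets $H(b)$ has at most $8p^{-1}m^{-\eta}$ elements.

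Let $s^\circ$ be $s$ with entry $i$ set to zero. Its law is within total variation distance $p$ of that of $s$. With probability tending to one, no rival has a hit in $s^\circ$. Hence, with probability tending to one, $a_i$ and all rivals have response at most $\zeta$ to $As^\circ$, and $M_B(s^\circ)\le\tau_t+\zeta$.

Independently, $\tau_{t+\delta}\le|s_i|\le L$ with probability $m^{-q-t-\delta+o(1)}$. When both events occur:

- The response of $a_i$ is at least $|s_i|-\zeta$.
- A rival has response at most $(1-m^{-2\delta}/2)|s_i|+\zeta$, because $i\in S$.
- Any other center has $|\langle b,a_i\rangle|\le2m^{-\delta}$, so its response is at most $\tau_t+o(1)$.

Thus $a_i$ wins by at least $m^{-2\delta}$, and

$$G(a_i|B)\ge m^{-q-t-3\delta-o(1)}. \tag{B.6}$$

If $\nu>1$, then both $q+t_1$ and $q+\gamma$ are less than $\nu$. For small $\delta$, equation B.6 contradicts equation 2.5.

*Step 2. If $\nu=1$, some center has a small value.* Now $T_1=\gamma$ and $t_1<\gamma-\delta$, so $G(a_i|B)\ge m^{-1-4\delta-o(1)}$. Lemma 3 with $r=1$ and $v=\tau_{\gamma-\delta/3}$, combined with equation 2.5, gives $P(M_B\le\tau_{\gamma-2\delta/3})\to0$. By equation B.3, $M_B\ge\tau_{\gamma-\delta}$ w.o.p.

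The list $B'=B+a_i$ has more than $m$ members. Hence one of the following holds:

- Some $b\in B'$ has $|\langle b,a_j\rangle|\le0.9$ for all $j$.
- Two members $b,b'$ satisfy $0.9<|\langle b,a_j\rangle|\le|\langle b',a_j\rangle|$ for the same $j$.

We bound $V(b|B')$. Only outcomes with $|\langle b,x\rangle|\ge\tau_{\gamma-\delta}$ matter. Those with at least two hits have probability at most $m^{-1-\eta}$. Those with a single hit $l$ such that $|\langle b,a_l\rangle|\le0.9$ have probability at most

$$m^{2\eta-q-(\gamma-\delta)/0.81+o(1)}\le m^{-1-\eta}$$

for small $\eta$.

In the second case, there remain the outcomes on which $j$ is the only hit of $b$. They require $|s_j|\ge\tau_{\gamma-\delta}-\zeta$, which has probability $m^{-1+\delta+o(1)}$. Given $s_j$, the center $b'$ has a hit other than $j$ with probability at most $2pm^{2\eta}\le m^{-\eta}$. If it has none, the response of $b$ exceeds that of $b'$ by at most $2\zeta$.

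Altogether, $V(b|B')\le m^{-1+\delta-\eta+o(1)}$. Since $5\delta<\eta$, this contradicts equation 2.4. ∎

**Proof of part 2.** Here $\beta>2$ and $T:=\max_rT_r>T_1$. We prove two statements for any list of $N$ centers satisfying equation 2.5:

(a) $\sup_gG(g|B)\ge m^{-\nu-o(1)}$.

(b) Any center with $V(b|B)\ge m^{-\nu-o(1)}$ is within $o(1)$ of a vector of the form 3.1 with $T_r=T$.

For stable $B$, statement (a) and equation 2.4 show that (b) applies to every center.

Let $r\ge2$ attain $T$. For $v=\tau_t/\sqrt r$, we have

$$f(v)^r=m^{-\nu-(t-T)/\lambda_r+o(1)}.$$

Since $\nu<2\le r$, lemma 3 applies whenever $t$ is near $T$.

Fix a small $\delta>0$. Equation B.2 with small $\eta$, summed over the centers, gives $P(M_B\le\tau_{T+\delta})\to1$. Lemma 3 with $t=T+2\delta$ then gives a gain of at least $m^{-\nu-2\delta-o(1)}$. As $\delta$ is arbitrary, (a) follows.

Next, lemma 3 with $t=T-\delta/3$ and equation 2.5 give $P(M_B\le\tau_{T-2\delta/3})\to0$. Hence $M_B\ge\tau_{T-\delta}$ w.o.p. By equation 2.3, a center as in (b) satisfies

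$$P(|\langle b,x\rangle|\ge\tau_{T-\delta})\ge m^{-\nu-o(1)}.$$

Outcomes with no hit or with more than $R$ hits cannot account for this probability. There are $O(m^{2R\eta})$ other hit sets. So for some $I$ of size $j\in[1,R]$, the vector $u=A_I^Tb$ satisfies

$$p^jP\Big(\Big|\sum u_i\xi_i\Big|\ge\tau_{T-\delta}-\zeta\Big)\ge m^{-\nu-2R\eta-o(1)}.$$

By equation B.1,

$$T-\delta\le\|u\|_{\beta'}^\beta(\nu-jq+2R\eta)+o(1).$$

Let $\delta$ and $\eta$ tend to zero sufficiently slowly. Along any subsequence on which $j$ is constant and $u\to u^*$, we have $\|u^*\|_2\le1$ and

$$T\le\|u^*\|_{\beta'}^\beta(\nu-jq)\le T_j\le T.$$

Thus $T_j=T$, and in particular $j\ge2$. Since $\beta'<2$, equality forces $|u_i^*|=j^{-1/2}$ for all $i$. Finally,

$$\|b-A_Iu^*\|^2=1-2\langle u,u^*\rangle+\|A_Iu^*\|^2\to0 .$$

Every subsequence has a further subsequence of this kind, so (b) follows. ∎

## Appendix C: Proof of Theorem 2

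**Preparation for parts 1 and 2.** Take $\eta$ small, with $\nu+5\eta<2q$, and then take $\delta$ much smaller than $\eta$. Put $\sigma=p^{1/2}m^\delta$. Since $\kappa=1$, lemmas 1 and 4 may also be applied with the parameter $(q-\delta)/2$. Therefore $|\langle a_j,x\rangle-s_j|\le\sigma$ for all $j$ w.o.p., and lemma 4 holds with loss $\sigma$ in place of $2\zeta$. Hits will always refer to the small parameter $\eta$.

For a unit $b$ and an index $j$, write

$$\pm b=a_j\cos\phi+w\sin\phi,\qquad 0\le\phi\le\pi/2,$$

where $w$ is a unit vector orthogonal to $a_j$. Put $Y=|\langle w,x\rangle|$. Then $Y$ is independent of $s_j$, and $EY^2\le p\|A\|^2\le Cp$.

Call $b$ *irregular* on an outcome if it has two or more hits, or a hit $j$ with $1-|s_j|\le8Y^2$. Since $P(1-|\xi|\le y)\le Cy$ for all $y\ge0$, this has probability at most $Cp^2m^{4\eta}$. The probability that some center is irregular is thus at most $m^{-\eta}$.

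Outside a negligible event, a center without hits has response at most $\zeta$. For a regular center with hit $j$, put $y=1-|s_j|$. Using $\cos\phi\le1-\frac12\sin^2\phi$ and $Y\sin\phi\le\frac14\sin^2\phi+Y^2$, we obtain

$$|\langle b,x\rangle|\le(1-y)\cos\phi+Y\sin\phi+\sigma\le1-\tfrac14(\sin^2\phi+y)+\sigma. \tag{C.1}$$

Let $F(t)$ count the columns that have a center with $\sin^2\phi\le t$. Define

$$\Delta_0=p^{1/(\alpha+1)}m^{3\eta},\qquad \Delta=\min\{t\in[\Delta_0,1]:F(t)pt^\alpha\ge m^\delta\},\qquad \Delta_1=m^{-2\delta}\Delta .$$

The minimum exists because $F$ is nondecreasing and right continuous, with $F(1)=m$. Also $\sigma=o(\Delta_1)$.

*Step 1. If $\Delta\le1/10$, then*

$$M_{B-b}\ge1-3\Delta\quad\text{for all }b\in B,\ \text{w.o.p.} \tag{C.2}$$

A center can account for at most one column counted by $F(\Delta)$, so at least $F(\Delta)/2$ of these columns have a center in $B-b$. Obtain $z$ by retaining each entry of $s$ with probability $m^{-\delta/2}$. With probability tending to one, one of these columns has $|z_j|\ge1-\Delta$. Given the magnitudes, sign symmetry shows that its center has response at least $(1-\Delta)^2$ with probability at least $1/2$. Lemma 4 gives equation C.2.

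*Step 2. If $\Delta>\Delta_0$, then*

$$F(\Delta_1)>m-m^{1-\delta}\quad\text{and}\quad k\Delta^\alpha\le2m^\delta. \tag{C.3}$$

Minimality of $\Delta$ gives $F(\Delta_1)p\Delta^\alpha\le m^\delta$, so the first assertion implies the second. Suppose that the set $S$ of columns not counted by $F(\Delta_1)$ has at least $m^{1-\delta}$ elements.

Let $X$ count the $i\in S$ with $|s_i|\ge1-\Delta_1/10$. Since $k\Delta^\alpha\ge m^\delta$,

$$EX\asymp|S|p\Delta_1^\alpha\ge m^{-2\alpha\delta}.$$

Let $E_1$ be the event that all centers are regular and the preceding w.o.p. estimates on responses hold. Then $P(E_1^c)\le2m^{-\eta}$. Since $EX^2\le EX+(EX)^2$, the Cauchy–Schwarz inequality gives $E[X1_{E_1^c}]=o(EX)$.

Let $E_2$ be the event that $|s_j|<1-\Delta_1$ for all $j\notin S$. It is independent of $X$, and $P(E_2^c)\le CF(\Delta_1)p\Delta_1^\alpha\le Cm^{-\delta}$. Hence $E[X1_{E_1\cap E_2}]\ge EX/2$.

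On $E_1\cap E_2$, equation C.1 gives $M_B\le1-\Delta_1/4+\sigma$. Each column counted by $X$ has response at least $1-\Delta_1/10-\sigma$. Averaging over $S$, we find an $i$ with

$$G(a_i|B)\ge cp\Delta_1^{\alpha+1}. \tag{C.4}$$

Equation 2.5 now implies $\Delta\to0$, so equation C.2 is available.

Say that a member of $B'=B+a_i$ is attached to $j$ if $\sin^2\phi\le16\Delta$. It is attached to at most one index. Since $|B'|>m$, either some $b$ is unattached, or two members $b,b'$ are attached to the same $j$, with angles $\phi\ge\phi'$.

Irregular outcomes contribute at most $p^2m^{5\eta}$ to $V(b|B')$. By equations C.1 and C.2, a regular outcome can contribute only if $b$ is attached to its hit $j$ and $|s_j|\ge1-16\Delta$. In that case,

$$|\langle b,x\rangle|-|\langle b',x\rangle|\le Y\sin\phi+Y'\sin\phi'\le4\sqrt\Delta\,(Y+Y').$$

Both $Y$ and $Y'$ are independent of $s_j$. Therefore

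$$V(b|B')\le2p^2m^{5\eta}+Cp^{3/2}\Delta^{\alpha+1/2}\le Cp\Delta^{\alpha+1}(m^{-\eta}+p^{1/4}),$$

where we used $\Delta^{\alpha+1}\ge pm^{6\eta}$ and $\Delta\ge p^{1/2}$. For small $\delta$, this contradicts equations 2.4 and C.4, and equation C.3 is proved.

In both parts below we use $k\Delta_0^\alpha=m^{1-\rho+3\alpha\eta+o(1)}$.

**Proof of part 1.** If $\rho>1$ and $\eta$ is small, then $F(\Delta_0)p\Delta_0^\alpha\le k\Delta_0^\alpha<1$. Hence $\Delta>\Delta_0$. By equation C.3, all but at most $m^{1-\delta}$ columns have a center with $\sin^2\phi\le\Delta_1\le k^{-1/\alpha}$. Since $d^2\le2\sin^2\phi$, the assertion follows. ∎

**Proof of part 2.** If $\rho<1$, the second inequality in equation C.3 is impossible for small $\delta$. Hence $\Delta=\Delta_0$. At least

$$F(\Delta_0)\ge(p\Delta_0^\alpha)^{-1}=m^{\rho-3\alpha\eta+o(1)}$$

columns are therefore within $o(1)$ of a center.

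For the upper bound, equation C.1 gives $P(M_B\le1.1)\to1$. Lemma 3 with $r=2$ and $v=0.9$, followed by lemma 2, shows that every center has value at least $c_1p^2$. The constant $c_1$ does not depend on $\eta$ or $\delta$.

Suppose that $d(a_j,b)\le\varepsilon\le1/(R+1)$. W.o.p. the response of $b$ is at most $|s_j|+\varepsilon Y+\sigma$. Lemma 1, applied to $w$, gives $P(Y>R+1)\le2m^{-10}$, so $E(\varepsilon Y-1)_+\le m^{-9}$. Separating the cases in which $j$ is active and inactive, we get

$$E(|\langle b,x\rangle|-1-\sigma)_+\le Cp\,\varepsilon^2EY^2+2m^{-9}\le c_1p^2/2,$$

provided that $\varepsilon$ is below a constant independent of $\eta$ and $\delta$. With equation C.2, this gives, up to a negligible term,

$$c_1p^2\le V(b|B)\le c_1p^2/2+(\sigma+3\Delta_0)\,P(|\langle b,x\rangle|>M_{B-b}).$$

The last probability is thus at least $cp^2/\Delta_0$. These events are disjoint for different centers, so there are at most $C\Delta_0/p^2=m^{\rho+3\eta+o(1)}$ such centers. Each is within $\varepsilon$ of only one column. Letting $\eta\to0$ in the two bounds completes the proof. ∎

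**Proof of part 3.** Put $r=\lfloor\nu/q\rfloor\ge2$, so that $rq<\nu<(r+1)q<3$. Choose $\eta$ so small that

$$N(2pm^{2\eta})^{r+1}\to0,\qquad L^2(2pm^{2\eta})^{r+2}=o(p^{r+1}).$$

With probability tending to one, every center has at most $r$ hits, and so $M_B\le\sqrt r+o(1)$. Apply lemma 3 with $r+1$ columns and a constant $v$ close to 1. By lemma 2,

$$V(b|B)\ge cp^{r+1}\quad\text{for all }b\in B. \tag{C.5}$$

Next take $\delta$ much smaller than $\eta$ and $\nu-rq$. Apply lemma 3 with $r$ columns, $v=1-m^{-\delta}$, and $\tau=\sqrt r(1-2m^{-\delta})$. The resulting gain is at least $cp^rm^{-(r\alpha+1)\delta}P(M_B\le\tau)$. Equation 2.5 forces $P(M_B\le\tau)\to0$.

Thus, with probability tending to one, some center has at most $r$ hits and $|h_b(s)|\ge\sqrt r(1-3m^{-\delta})$. By Cauchy–Schwarz, the squared amplitudes of its hits sum to at least $r-Cm^{-\delta}$. It therefore has exactly $r$ hits, each of magnitude at least $1-m^{-\delta/2}$.

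Define $z_i=0$ if $|s_i|<1-m^{-\delta/2}$. Otherwise give $z_i$ the sign of $s_i$ and an independent magnitude distributed as $|\xi|$ conditioned on $|\xi|\ge0.99$. Away from zero, the law of $z_i$ is at most $Cm^{-\alpha\delta/2}$ times that of $s_i$. On the hits just found, $|z_i-s_i|\le0.01$. Hence $P(M_B(z)\ge0.98\sqrt r)\to1$, and lemma 4 gives $M_B\ge0.97\sqrt r$ w.o.p.

Finally, suppose that $d(a_j,b)\le1/5$. Outside a negligible event, whenever $b$ has at most $r+1$ hits its response is at most

$$1+\sqrt{r+1}/5+o(1)<0.97\sqrt r .$$

Equation 2.3 gives $V(b|B)=o(p^{r+1})$, contrary to equation C.5. ∎

## Appendix D: Proof of Theorem 3

Choose a nearest center for each column. At least $N/2$ centers are not chosen, and by equation 2.2, one of them has value at most $6L^2/N$. Removing it does not change the single-source term of $J_\pi$. Stability and equation 2.6 therefore give, for every unit $g$,

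$$J_\pi(B)-J_\pi(B+g)\le\frac{CL^2}{N\sqrt k}. \tag{D.1}$$

Neither term of $J_\pi$ increases when $g$ is added. Taking $g=a_i$ gives

$$\min_{b\in B}d(a_i,b)^\omega\le CL^2\pi_*/\pi ,$$

which proves part 1.

For part 2, equations D.1 and 2.6 imply equation 2.5. Hence statements (a) and (b) of appendix B hold.

Let $W(b)$ be the increase of $\sum_i\min_{b'\in B}d(a_i,b')^\omega$ when $b$ is removed. Each column contributes to at most one $W(b)$, so $\sum_bW(b)\le2m$. All but at most $2m^{1-\delta/2}$ centers thus have $W(b)\le m^{\delta/2}$. Removing a center from $B+g$ costs no more than removing it from $B$. For each of these centers, stability therefore gives

$$\sup_gG(g|B)\le CV(b|B)+C\frac{\pi\sqrt k}{m}W(b)+m^{-4}\le CV(b|B)+\frac{Cm^{-\delta/2}}N+m^{-4}.$$

By (a), $V(b|B)\ge m^{-\nu-o(1)}$. Statement (b) completes the proof. ∎

## References

Agarwal, A., Anandkumar, A., & Netrapalli, P. (2013). A clustering approach to learn sparsely-used overcomplete dictionaries. arXiv:1309.1952.

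Arora, S., Ge, R., & Moitra, A. (2014). New algorithms for learning incoherent and overcomplete dictionaries. arXiv:1308.6273.

Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., & Pandit, V. (2004). Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing, 33*(3), 544–562.

Bofill, P., & Zibulevsky, M. (2001). Underdetermined blind source separation using sparse representations. *Signal Processing, 81*(11), 2353–2362.

Candès, E. J. (2008). The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique, 346*, 589–592.

Donoho, D. L., & Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society, 22*(1), 1–53.

Li, Y., Cichocki, A., & Amari, S. (2004). Analysis of sparse representation and blind source separation. *Neural Computation, 16*(6), 1193–1234.

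Peng, K., Kleinberg, J., & Garg, N. (2026). A testable theory of atomic features. arXiv:2610.05794.

Schnass, K. (2014). On the identifiability of overcomplete dictionaries via the minimisation principle underlying K-SVD. *Applied and Computational Harmonic Analysis, 37*(3), 464–491.

Schnass, K. (2015). Local identification of overcomplete dictionaries. *Journal of Machine Learning Research, 16*, 1211–1242.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In Y. C. Eldar & G. Kutyniok (Eds.), *Compressed sensing: Theory and applications*. Cambridge: Cambridge University Press.

Vinnikov, A., & Shalev-Shwartz, S. (2014). K-means recovers ICA filters when independent components are sparse. *Proceedings of Machine Learning Research, 32*(2), 712–720.
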